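# $\mathcal M$-decomposability and $s$-concave densities in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A density is $\mathcal M$-undecomposable if its standard deviation never exceeds the sum of the standard deviations of its mixture components. Chia and Nakano proved that symmetric unimodal densities with finite variance have this property, and that skewed ones need not. We show that a density $f$, positive and locally Lipschitz on an open interval, is $\mathcal M$-undecomposable on every compact subinterval if and only if $f^{-3/2}$ is convex. This is the case $q=1$ of a theorem on the criteria $(\sum\alpha_i^{1-q}\sigma_i^q)^{1/q}$. For $q\in[0,1/2]\cup[2/3,1]$ the corresponding class is exactly that of the $(1-5q/2)$-concave densities, and for $1/2<q<2/3$ it is not. The theorem determines the shapes on whose truncations $k$-means, optimal stratification and the Gaussian classification likelihood never gain more than they do on the uniform density.

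**Keywords** $\mathcal M$-decomposability · $s$-concave densities · Inequality · Non-parametric criterion for clustering

## 1 Introduction

A criterion for clustering should leave a single cluster alone. To justify a criterion without a parametric model, one has to know which densities it refuses to split.

Chia and Nakano (2009) proposed to split a density when it is a mixture of two components whose standard deviations add up to less than its own. They proved that symmetric unimodal densities with finite variance are never split, and they gave a skewed unimodal density which is. They expected approximate symmetry to suffice, but left this open. Their multivariate version (Chia and Nakano 2008) also assumes symmetry. For $k$-means, Tibshirani et al. (2001, Theorem 1) showed that no univariate log-concave density has a smaller ratio of within-cluster to total variance than the uniform. That result motivates the reference distribution of the gap statistic.

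Both results are sufficient conditions. We look for a necessary and sufficient one. A procedure which splits recursively meets the restrictions of a density to subintervals, so we require that none of these be split. For the criterion of Chia and Nakano, and among positive locally Lipschitz densities, the condition turns out to be the convexity of $f^{-3/2}$. Symmetry plays no part.

Several familiar criteria can be treated together. For components with weights $\alpha_i$ and standard deviations $\sigma_i$, take the power mean of order $q$ of the ratios $\sigma_i/\alpha_i$. We prove that for $q\in[0,1/2]\cup[2/3,1]$ the corresponding condition is $s$-concavity with

$$s=1-\frac{5q}{2}. \tag{1}$$

| $q$ | Criterion | Associated method | Exact condition |
|---|---|---|---|
| $1$ | $\sum\sigma_i$ | $\mathcal M$-decomposability | $f^{-3/2}$ convex |
| $2/3$ | $\sum(\alpha_i\sigma_i^2)^{1/3}$ | $k$-means | $f^{-2/3}$ convex |
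| $1/2$ | $\sum(\alpha_i\sigma_i)^{1/2}$ | optimal stratification | $f^{-1/4}$ convex |
| $2/5$ | $\sum\alpha_i^{3/5}\sigma_i^{2/5}$ | — | $f$ log-concave |
| $0$ | $\sum\alpha_i\log(\sigma_i/\alpha_i)$ | classification likelihood | $f$ concave |

Section 2 contains definitions and examples. Section 3 treats the splitting of an interval into two. Section 4 passes to arbitrary mixtures and proves the main result, Theorem 2. Section 5 gives consequences for clustering, entropy and higher dimensions, and Sect. 6 concludes.

## 2 $\mathcal M_q$-decomposability

We call a density $f$ *regular* if it is positive and locally Lipschitz on an open interval $\Omega$ and vanishes elsewhere. A *truncation* of $f$ is its normalized restriction to a compact subinterval of $\Omega$.

A density which is positive on $\Omega$ and zero elsewhere is *$s$-concave* if $f^s/s$ is concave on $\Omega$, where $f^s/s$ is read as $\log f$ when $s=0$. Equivalently, $f$ is regular and $f^{s-1}f'$ is non-increasing. Such densities are unimodal, and the class grows as $s$ decreases (Borell 1975; Dharmadhikari and Joag-Dev 1988).

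A *decomposition* of $f$ is a finite mixture $f=\sum_{i=1}^k\alpha_if_i$ of arbitrary densities, with all $\alpha_i>0$. Writing $\sigma_i$ for the standard deviation of $f_i$, we put

$$M_q=\Big(\sum_i\alpha_i^{1-q}\sigma_i^q\Big)^{1/q}\quad(0<q\le1),\qquad M_0=\prod_i(\sigma_i/\alpha_i)^{\alpha_i}.$$

Being a power mean, $M_q$ is continuous and non-decreasing in $q$.

**Definition 1** ($\mathcal M_q$-decomposability) A density $f$ with finite variance is $\mathcal M_q$-*undecomposable* if $\sigma_f\le M_q$ for every decomposition. Otherwise it is $\mathcal M_q$-*decomposable*.

The notion of Chia and Nakano is the case $q=1$, $k=2$. Up to sign and an additive constant, $\log M_0$ is the Gaussian classification log-likelihood with estimated proportions and variances (Symons 1981). It is also the criterion of minimum error thresholding (Kittler and Illingworth 1986).

When a uniform density is cut into intervals, $M_q=\sigma_f$ for every $q$. For two values of $q$ there are skewed densities with the same property.

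*Example 1* (Two neutral densities) The function $x^{-3/2}$ on $[a^2,b^2]$, $0<a<b$, has mass $m=2(b-a)/(ab)$, mean $ab$ and variance $\sigma^2=ab(b-a)^2/3$. Hence $(m\sigma^2)^{1/3}$ is proportional to $b-a$, and every partition into intervals has $M_{2/3}=\sigma_f$. Likewise $x^{-4}$ on $[a,b]$ has $m\sigma=(1/a-1/b)^2/\sqrt{12}$, so every partition into intervals has $M_{1/2}=\sigma_f$.

*Example 2* (Skewed densities) All log-concave densities and all Pareto densities are $(-3/2)$-concave. For the lognormal density with log-variance $\tau^2$, differentiation shows that $s$-concavity amounts to $-sw^2-w+\tau^{-2}\ge0$ for all real $w$, that is, to $\tau^2\le-4s$. By Theorem 2 below, it is $\mathcal M_1$-undecomposable whenever $\tau^2\le6$.

## 3 Splitting an interval

In this section $0<q\le1$, and $s$ is given by Eq. (1). For a function $g\ge0$ with mass $m$, mean $\mu$ and standard deviation $\sigma$, put $V=m\sigma^2$ and define its *cost* by

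$$\Phi(g)=m^{1-q}\sigma^q=m^{1-3q/2}V^{q/2},\qquad \Phi(0)=0 .$$

Thus $M_q^q=\sum\Phi(\alpha_if_i)$.

Adding a small mass $\delta$ at $x=\mu+z\sigma$ has the first-order effect

$$\mathrm d\mu=\frac{\delta}{m}\,\sigma z,\qquad \mathrm d\sigma=\frac{\delta}{2m}\,\sigma(z^2-1). \tag{2}$$

Hence $\mathrm d\Phi=\delta\,\psi_g(x)$, where the *marginal cost* is the quadratic polynomial

$$\psi_g(x)=\Big(\frac{\sigma}{m}\Big)^q\Big\{1-\frac{3q}{2}+\frac q2\,\frac{(x-\mu)^2}{\sigma^2}\Big\}.$$

Its leading coefficient $\Lambda_g$ and its integral against $g$ are

$$\Lambda_g=\frac q2\,m^{1-3q/2}V^{q/2-1},\qquad \int\psi_g\,g=(1-q)\,\Phi(g). \tag{3}$$

For a fixed regular $f$, we write $\Phi[a,b]$ or $\Phi(I)$ for the cost of its unnormalized restriction to $I=[a,b]$.

**Theorem 1** *Let $q\in(0,1/2]\cup[2/3,1]$ and let $f$ be $s$-concave. Then for $a<t<b$ in $\Omega$,*

$$\Phi[a,b]\le\Phi[a,t]+\Phi[t,b].$$

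*For $1/2<q<2/3$, the $s$-concave function $(1-sx)^{1/s}$, $x>0$, satisfies the strict opposite inequality.*

The proof rests on a bound for the variance in terms of the mean and the endpoints. For the restriction of $f$ to $[a,b]$, put

$$u=\frac{\mu-a}{\sigma},\qquad v=\frac{b-\mu}{\sigma},\qquad n=uv-3,\qquad D=(v-u)^2 .$$

Both $n$ and $D$ vanish for the uniform density. With $c=3s+2$, define

$$H=10n-cD,\qquad G=H+(s+4)n^2 .$$

**Lemma 1** (Variance of an $s$-concave density) *Let $s\in[-3/2,-2/3]\cup[-1/4,1)$ and let $f$ be $s$-concave. Then $G\ge0$ on every compact subinterval of $\Omega$. If $s\notin\{-2/3,-1/4\}$, equality holds only when $f$ is constant on the subinterval.*

*Proof* **Step 1: power laws.** Let $p(x)=(1-sx)^{1/s}$, or $e^{-x}$ if $s=0$. We consider $p$ on $[0,b]$, where $sb<1$, and follow $n$ and $D$ as $b$ grows. Put

$$\lambda=s+1,\qquad A=\frac1m,\qquad B=\frac{(1-sb)p(b)}{m},\qquad \theta=\frac{1-s\mu}{\sigma},\qquad \Delta=v-u>0 .$$

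We integrate the identity $\{(1-sx)p\}'=-\lambda p$ against $1$, $z$ and $z^2$, where $z=(x-\mu)/\sigma$. This gives

$$A-B=\lambda,\qquad uA+vB=\theta,\qquad v^2B-u^2A=2-3\lambda, \tag{4}$$

and therefore

$$(u+v)A=\theta+\lambda v,\qquad (u+v)B=\theta-\lambda u,\qquad \theta\Delta=2+\lambda n. \tag{5}$$

By Eqs. (2) and (4),

$$(1-sb)\frac{\mathrm du}{\mathrm db}=B\Big\{v-\frac{u(v^2-1)}2\Big\}=-\frac B2(\Delta+nv),$$

$$(1-sb)\frac{\mathrm dv}{\mathrm db}=\theta-sv-\frac{Bv(v^2+1)}2=\frac A2(\Delta-nu).$$

Let a dot denote $(v^2-u^2)(1-sb)\,\mathrm d/\mathrm db$, a positive multiple of the derivative. Eliminating $A$, $B$ and $\theta$ by Eq. (5), we obtain the closed system

$$\begin{aligned}\dot n&=D\{c+(2s+1)n\}-n(n+3)(2+\lambda n),\\ \dot D&=D\{4+\lambda D-2(2s+1)n-\lambda n^2\}.\end{aligned}$$

Suppose $c\ne0$. Dividing $\dot H$ by $H$, and $\dot G$ by $G$, as polynomials in $D$, we find

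$$\dot H=R_1H+\frac{30(s-1)(s+2)}{c}\,n^2, \tag{6}$$

$$\dot G=R_2G+\frac{2(4s+1)}{c}\,n^2\big\{9s+26+(s+4)(5n+n^2)\big\}. \tag{7}$$

The two remainders are checked by substituting $cD=10n$ and $cD=10n+(s+4)n^2$ respectively. The quotients $R_1,R_2$ are polynomials in $(n,D)$ which equal $-6$ at the origin. As $b\to0$, the point $(n,D)$ tends to the origin.

We shall use the following observation. Suppose that $\mathrm dY/\mathrm db\ge RY$, where $R$ is continuous and is negative for small $b$, and that $Y\to0$ as $b\to0$. Then $Y\ge0$. Indeed, $Y(b_1)<0$ would give $Y(b)\le Y(b_1)\exp(-\int_b^{b_1}R)$ for $b<b_1$, and the right side stays away from $0$.

**Step 2: comparison.** Here $s$ may be any number in $[-3/2,1)$. Normalize $f$ to a density on $[0,1]$ with mean $\mu\le1/2$. The densities proportional to $p(bx)$ on $[0,1]$ have a mean which is continuous in $b$ and equals $1/2$ at $b=0$. At the other end of the range of $b$ there are three cases.

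- If $-1\le s\le0$, the mean tends to $0$.
- If $s>0$, the limit is proportional to $(1-x)^{1/s}$. Its mean is less than $\mu$, because $f(x)^s/(1-x)$ is strictly increasing.
- If $s<-1$, the limit is proportional to $x^{1/s}$.

So one of these densities has mean $\mu$, except possibly when $s<-1$. In that exceptional case, a mixture of the limit density and an atom at $0$ has mean $\mu$. We mark the distribution so obtained by a star, and write $f_*$ for its absolutely continuous part.

Since $f^s/s-f_*^s/s$ is concave, $\{f>f_*\}$ is an interval. Let its endpoints be $x_1,x_2$, taking both to be $0$ if it is empty. Then $(x-x_1)(x-x_2)(f-f_*)\le0$ on $(0,1)$, and the possible atom contributes with the same sign. The masses and means agree, so integration gives

$$\sigma\le\sigma_*, \tag{8}$$

with equality only if $f=f_*$. This is the crossing argument of Karlin and Novikoff (1963).

**Step 3: $s\le-2/3$.** For $s<-2/3$ the last term of Eq. (6) is non-negative, so $H\ge0$ for power laws. For $s=-2/3$ we have $c=0$, and $n=0$ by Example 1. On $[0,1]$, the inequality $H\ge0$ reads

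$$30\sigma^2\le10\mu(1-\mu)-c(1-2\mu)^2 . \tag{9}$$

In the exceptional case of Step 2, put $w=-c\in(1,5/2]$. Then $\sigma_*^2=\mu(2w+1)/(3w+3)-\mu^2$, and Eq. (9) for $\sigma_*$ becomes

$$(20+4w)\mu^2-\frac{2w(2w+7)}{w+1}\,\mu+w\ge0 .$$

This holds because the discriminant is $20w(w-4)/(w+1)^2<0$.

By Eq. (8), $f$ satisfies Eq. (9) in all cases, so $G\ge H\ge0$. If $G=0$ and $s\ne-2/3$, then $n=D=0$. In that case $f_*$ is uniform and $\sigma=\sigma_*$, so $f$ is uniform.

Taking $s=-2/3$ shows that $n\ge0$ for every $(-2/3)$-concave density. The same then holds for every $s$-concave density with $s>-2/3$.

**Step 4: $s\ge-1/4$.** Since $n\ge0$, the last term of Eq. (7) is non-negative. Hence $G\ge0$ for power laws. If $s>-1/4$, then $G>0$ for all $b>0$. Indeed, a zero of $G$ would be a minimum, so Eq. (7) would give $n=0$, and then $G=-cD<0$.

For general $f$, write

$$\frac{G}{n+3}=\frac{n\{10+(s+4)n\}}{n+3}-c\,\frac{(1-2\mu)^2}{\mu(1-\mu)} .$$

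For fixed $\mu$ this is strictly increasing in $n\ge0$, and $n\ge n_*\ge0$ by Eq. (8). Both assertions follow. □

*Proof of Theorem 1* The derivative of $\Phi[x,y]$ in $y$ is $f(y)(\sigma/m)^q\{1+q(v^2-3)/2\}$. Differentiating in $x$ by Eq. (2), and using $(u^2-3)(v^2-3)=n^2-3D$, we get

$$\begin{aligned}\frac{\partial^2\Phi[x,y]}{\partial x\,\partial y}&=-\frac{q\,\Phi}{2m^2}f(x)f(y)\Big\{\frac q2(u^2-3)(v^2-3)+(u+v)^2-3-u^2v^2\Big\}\\&=\frac{q\,\Phi}{10\,m^2}f(x)f(y)\,G .\end{aligned}$$

Here $\Phi$, $m$ and $G$ refer to $[x,y]$. Since $\Phi[t,t]=0$,

$$\Phi[a,t]+\Phi[t,b]-\Phi[a,b]=\frac q{10}\int_t^b\!\!\int_a^t\frac{\Phi\,G}{m^2}\,f(x)f(y)\,\mathrm dx\,\mathrm dy . \tag{10}$$

Lemma 1 gives the first assertion.

If $1/2<q<2/3$, then $-2/3<s<-1/4$ and the last term of Eq. (7) is non-positive. The argument of Step 4, applied to $-G$, shows that $G<0$ for $p$ on every interval $[0,b]$. The restriction of $p$ to any other compact interval is a rescaled copy of one of these. Hence the right side of Eq. (10) is negative. □

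## 4 $s$-concave densities

For a density $g$, let $N_q(g)=(\int_{g>0}g^{1-q})^{1/q}$ and $N_0(g)=\exp(-\int g\log g)$. Thus $\log N_q$ is the Rényi entropy of order $1-q$.

**Theorem 2** (Characterization) *Let $q\in[0,1/2]\cup[2/3,1]$ and $s=1-5q/2$. For a regular density $f$ the following are equivalent.*

(a) *$f$ is $s$-concave.*

(b) *Every truncation of $f$ is $\mathcal M_q$-undecomposable.*

(c) *Every truncation $g$ of $f$ satisfies $\sqrt{12}\,\sigma_g\le N_q(g)$.*

*If these hold and $f$ has finite variance, then $f$ itself is $\mathcal M_q$-undecomposable and $\sqrt{12}\,\sigma_f\le N_q(f)$. The implications* (b)⇒(c)⇒(a) *hold for all $q\in[0,1]$.*

*Proof* **(b)⇒(c).** Cut the support of $g$ into equal intervals. As their length tends to $0$, we have $\sigma_i/\alpha_i=(1+o(1))/(\sqrt{12}\,g)$ on the $i$th interval, uniformly in $i$. Hence $M_q\to N_q(g)/\sqrt{12}$.

**(c)⇒(a).** Let $U$ be uniform on $[-1,1]$, let $F=f(x+hU)$, and put

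$$m_0=\mathrm EF,\qquad m_1=\mathrm E(UF),\qquad m_2=\mathrm E\{(U^2-\tfrac13)F\}.$$

For the truncation $g$ to $[x-h,x+h]$ we have, locally uniformly in $x$,

$$12\sigma_g^2=4h^2\Big(1+\frac{3m_2}{m_0}-\frac{3m_1^2}{m_0^2}\Big),\qquad N_q(g)^2=4h^2\Big(1-(1-q)\frac{\operatorname{Var}F}{m_0^2}+O(h^3)\Big).$$

So (c) gives

$$\frac{3m_2}{h^2}\le\frac{3m_1^2-(1-q)\operatorname{Var}F}{h^2m_0}+O(h).$$

As $h\to0$, the left side tends to $2f''/15$ in the sense of distributions. The right side is locally bounded and tends to $qf'^2/(3f)$ almost everywhere. Hence $f''$ is a measure and $f''\le(1-s)f'^2/f$. This says that $(f^{s-1}f')'\le0$.

**(a)⇒(b).** A concave density is $(1-5q/2)$-concave for every $q>0$, so the case $q=0$ follows by letting $q\downarrow0$. Let $q>0$. We prove by induction on $k$ that

$$\Phi(I)\le\sum_{i=1}^k\Phi(g_i)\quad\text{whenever } g_i\ge0,\ \ \sum_i g_i=f1_I, \tag{11}$$

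for all compact intervals $I\subset\Omega$. The case $k=1$ is trivial. Suppose that Eq. (11) holds for fewer than $k$ pieces, but fails for $k$ pieces on some interval $I_0$.

*An extremal counterexample.* Let $\tau<1$ be the infimum of $\sum\Phi(g_i)/\Phi(I)$ over all $I\subset I_0$ and all choices of $k$ pieces. A density bounded by $C$ has standard deviation at least $1/(C\sqrt{12})$, with equality only if it equals $C$ on an interval of length $1/C$ (Chia and Nakano 2009, Lemma 1). Therefore

$$\sum_i\Phi(g_i)\ge\big(\sqrt{12}\,\max_If\big)^{-q}\int_If=(1+o(1))\,\Phi(I)$$

uniformly as $|I|\to0$. So the intervals of a minimizing sequence do not degenerate. The functions $g_i$ range over a weak\* compact subset of $L^\infty(I_0)$, on which $\Phi$ is lower semicontinuous. Hence $\tau$ is attained, say on $I=[a,b]$.

Write $g=f1_I$ and $\psi_i=\psi_{g_i}$. By the induction hypothesis, no $g_i$ vanishes.

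*The shape of the pieces.* No transfer of mass between pieces lowers the cost. So $g_i$ is concentrated on the set where $\psi_i=\min_j\psi_j$.

The polynomials $\psi_i$ are distinct. Indeed, if $\psi_i=\psi_j$, the two pieces have the same mean and the same $V$, and also the same mass unless $q=2/3$. Merging them would multiply their joint cost by $2^{-q}$, contrary to minimality.

Consequently each $g_i$ is the restriction of $f$ to a finite union of intervals. Two pieces never occur in the order $i,j,i,j$, since $\psi_i-\psi_j$ changes sign at most twice. Let $g_1$ be the piece which occupies the left end of $I$.

*Case 1: another piece occupies the right end.* Let $t$ be the right endpoint of the support of $g_1$. A piece with mass on both sides of $t$ would produce the order $1,j,1,j$. So $t$ separates the pieces into two non-empty groups. The induction hypothesis and Theorem 1 give

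$$\sum_i\Phi(g_i)\ge\Phi[a,t]+\Phi[t,b]\ge\Phi(I),$$

a contradiction.

*Case 2: $g_1$ occupies both ends.* Shortening $I$ cannot make $\sum\Phi(g_i)-\tau\Phi(I)$ negative. Hence $\psi_1\le\tau\psi_g$ at both $a$ and $b$. If $\Lambda_{g_1}>\tau\Lambda_g$, then $\psi_1-\tau\psi_g$ is strictly convex, and so negative on $(a,b)$. By Eq. (3), this would give

$$(1-q)\tau\Phi(I)=\sum_i\int\psi_i\,g_i\le\int\psi_1\,g<\tau\int\psi_g\,g=(1-q)\tau\Phi(I),$$

which is absurd. Thus $\Lambda_{g_1}\le\Lambda_g$.

For $q\ge2/3$ this contradicts Eq. (3), because both $m$ and $V$ are smaller for $g_1$ than for $g$.

For $q\le1/2$, let $r\in(0,1)$ be the fraction of the mass carried by $g_1$, and put $\beta=(2-3q)/(2-q)$. By Eq. (3), the inequality $\Lambda_{g_1}\le\Lambda_g$ means that $V_{g_1}\ge r^\beta V_g$. Hence

$$\Phi(g_1)\ge r^{1-3q/2+q\beta/2}\,\Phi(I)=r^\beta\,\Phi(I). \tag{12}$$

The rest of $I$ consists of finitely many gaps $J_l$. Each of the other pieces lies in a single gap, again because the order $1,j,1,j$ is excluded. By the induction hypothesis and Lemma 2 below,

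$$\sum_{i\ge2}\Phi(g_i)\ge\sum_l\Phi(J_l)\ge(1-r^{1-q/\lambda})\,\Phi(I),\qquad\lambda=s+1. \tag{13}$$

For $q\le1/2$ we have $q/\lambda=2q/(4-5q)\le2q/(2-q)=1-\beta$. Adding Eqs. (12) and (13) gives $\tau\ge1$, a contradiction.

This proves Eq. (11). The assertions about $f$ itself follow by letting $I$ increase to $\Omega$. It remains to establish the lemma.

**Lemma 2** *Let $0<q\le1/2$, let $f$ be $s$-concave, and let $I\subset\Omega$ be a compact interval. Suppose that finitely many non-overlapping subintervals $J_l$ together carry the fraction $1-r$ of its mass, where $0<r<1$. Then*

$$\sum_l\Phi(J_l)\ge(1-r^{1-q/\lambda})\,\Phi(I).$$

*Proof* Normalize $f$ on $I$, let $Q$ be its quantile function, and put $\rho=Q'$. We identify subintervals of $I$ with subintervals of $[0,1]$ through $Q$. The function $\rho^{-\lambda}=f(Q)^\lambda$ is concave, since its derivative is $\lambda(f^{s-1}f')(Q)$ and $\lambda>0$. In particular, $\rho$ is non-increasing up to some point and non-decreasing after it.

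Translating an interval towards this point, without crossing it, keeps its mass and does not increase its variance. We may therefore push the $J_l$ together, leaving in place any interval that contains the point. By Theorem 1, we may then merge them. It thus suffices to treat a single interval $J$ of length $1-r$.

Choose $y_0\in[0,1]$ so that $J=J^{(1-r)}$, where $J^{(t)}=y_0+t([0,1]-y_0)$. Put $\rho_t(w)=\rho(y_0+t(w-y_0))$. The standard deviation $\sigma(t)$ on $J^{(t)}$ satisfies

$$\frac{\sigma(t)^2}{t^2}=\int_0^1\pi_t\rho_t,\qquad \pi_t(w)=\int_0^1\{\min(w,w')-ww'\}\,\rho_t(w')\,\mathrm dw' .$$

By the symmetry of the kernel,

$$\frac{\mathrm d}{\mathrm dt}\log\frac{\sigma(t)}t=\frac{\int\pi_t\rho_t\;\partial_t\log\rho_t}{\int\pi_t\rho_t}. \tag{14}$$

Let bars denote the same quantities for $\bar\rho(y)=(1-y)^{-1/\lambda}$ and $y_0=0$. Up to scale, this is the power law $p$ on its full range. It has finite variance because $s\ge-1/4$. We claim that for $t<1$ the right side of Eq. (14) is at most its barred counterpart.

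Consider the part $w>y_0$ of the integrals, with the variable $\xi=(w-y_0)/(1-y_0)\in(0,1)$. By the concavity and positivity of $\rho^{-\lambda}$, the ratio $\rho(y_0+(1-y_0)\xi)/\bar\rho(\xi)$ is non-increasing. Hence $\rho_t(w)/\bar\rho_t(\xi)$ is non-increasing in $\xi$, and

$$\partial_t\log\rho_t(w)\le\partial_t\log\bar\rho_t(\xi)=\frac{\xi}{\lambda(1-t\xi)} . \tag{15}$$

The ratio $\pi_t(w)/\bar\pi_t(\xi)$ is also non-increasing. To see this, fix $C>0$ and put $\chi(\xi)=\pi_t(w)-C\bar\pi_t(\xi)$. Then $\chi(0)\ge0=\chi(1)$, and

$$\chi''=C\bar\rho_t(\xi)-(1-y_0)^2\rho_t(w)$$

can change sign only from negative to positive. If $\chi$ were negative at one point and positive at a later one, then $\chi'$ would be successively negative, positive and negative. That is impossible.

Thus the weight $\pi_t\rho_t$ has a non-increasing ratio to $\bar\pi_t\bar\rho_t$. The right side of Eq. (15) increases with $\xi$, so its average under the first weight is at most its average under the second. The part $w<y_0$ is treated by reflection, and the claim follows.

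Integrating over $1-r<t<1$ gives $\sigma(1-r)/\sigma(1)\ge\bar\sigma(1-r)/\bar\sigma(1)$. The upper tail of mass $r$ of the power law is a copy of the whole, scaled by $r^{1-1/\lambda}$. It therefore has relative cost $r^{1-q/\lambda}$. Applying Theorem 1 to the power law, and passing to its full range, we obtain

$$\frac{\Phi(J)}{\Phi(I)}\ge(1-r)^{1-q}\Big(\frac{\bar\sigma(1-r)}{\bar\sigma(1)}\Big)^q\ge1-r^{1-q/\lambda}.$$

This proves Lemma 2 and completes the proof of Theorem 2. □

*Remark 1* A partition into intervals is produced by successive cuts into two. So (c) already follows if (b) is assumed only for two components. For $q=1$, Theorem 2 therefore holds with the original definition of Chia and Nakano.

We next determine when the criterion is indifferent to a split.

**Theorem 3** *Let $q\in(0,1/2)\cup(2/3,1]$ and let $f$ be $s$-concave with finite variance. A decomposition with $k\ge2$ has $M_q=\sigma_f$ if and only if $f$ is uniform and the components are uniform on intervals which partition its support.*

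*Proof* Sufficiency is clear. A decomposition with $M_q=\sigma_f$ has minimal cost, so its pieces $g_i=\alpha_if_i$ have the shape found in the proof of Theorem 2.

Suppose that $g_1$ occupies both ends of $\Omega$. Removing a small tail $T$ changes $\sum\Phi(g_i)-\Phi(f)$ by

$$\int_T(\psi_f-\psi_1)f+o\Big(\int_T(1+x^2)f\Big),$$

and this is non-negative by Theorem 2. If $\Lambda_{g_1}>\Lambda_f$, it follows that $\Omega$ is bounded and that $\psi_1\le\psi_f$ at both ends. This gives the same contradiction as in Case 2, with $\tau=1$. Hence $\Lambda_{g_1}\le\Lambda_f$, which forces $q<1/2$. Then Eqs. (12) and (13) hold with $\Omega$ in place of $I$. Since now $1-q/\lambda>\beta$, they give $M_q>\sigma_f$, again a contradiction.

So we are in Case 1, and some $t\in\Omega$ has $\Phi(f1_{x<t})+\Phi(f1_{x>t})=\Phi(f)$. By Eq. (10) and monotone convergence, $G=0$ on every compact interval around $t$. By Lemma 1, $f$ is uniform. The equality case of the minimum variance bound quoted above then identifies the components. □

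Example 1 shows that $q=1/2$ and $q=2/3$ must be excluded from Theorem 3.

## 5 Consequences for clustering

Let $W_k(f)$ and $S_k(f)$ be the infima of $\sum\alpha_i\sigma_i^2$ and $\sum\alpha_i\sigma_i$ over partitions into $k$ intervals. The first is the $k$-means cost. The second governs the standard error of stratified sampling under Neyman allocation (Dalenius and Hodges 1959). For a uniform density they equal $\sigma_f^2/k^2$ and $\sigma_f/k$.

**Corollary 1** (When the uniform is least favourable) *Fix $k\ge2$ and let $f$ be regular.*

(i) *$W_k(g)\ge\sigma_g^2/k^2$ for all truncations $g$ if and only if $f^{-2/3}$ is convex.*

(ii) *$S_k(g)\ge\sigma_g/k$ for all truncations $g$ if and only if $f^{-1/4}$ is convex.*

*Under the stated convexity, each inequality also holds for $f$ if its variance is finite.*

*Proof* Take $(q,j)=(2/3,3)$ in (i) and $(q,j)=(1/2,2)$ in (ii). The quantity minimized is $\sum\Phi(I_i)^j$. By Hölder's inequality and Theorem 2, it is at least $k^{1-j}\Phi(I)^j$ under the stated convexity.

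Conversely, $\Phi^j$ equals $V$ or $m\sigma$. As a function of the interval it is continuous, strictly increasing and superadditive. Cut $I$ into $k$ intervals of equal cost. The hypothesis then says that $\Phi(I)\le\sum\Phi(I_i)$. Repeat the operation on each piece. Since $\Phi(I_i)^j\le\Phi(I)^j/k$, the mesh tends to $0$, and in the limit we obtain condition (c) of Theorem 2. □

Part (i) extends the theorem of Tibshirani et al. (2001) from log-concave densities to the largest possible class of regular densities closed under truncation.

**Corollary 2** (Log-concave densities) *Let $0\le q\le1$. All log-concave densities are $\mathcal M_q$-undecomposable if and only if $q\ge2/5$. The uniform minimizes the Rényi entropy of order $1-q$ among log-concave densities of given variance if and only if $1-q\le3/5$.*

*Proof* Both $M_q$ and $N_q$ are non-decreasing in $q$, so sufficiency follows from Theorem 2 with $q=2/5$. For $q<2/5$ we have $s>0$, and the exponential density is not $s$-concave. Some truncation of it therefore violates (c), and is $\mathcal M_q$-decomposable. □

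Among *symmetric* log-concave densities of given variance, the uniform minimizes the Shannon entropy (Madiman et al. 2021). Without symmetry, the minimizer is the exponential (Melbourne et al. 2023). Corollary 2 locates the order at which the uniform ceases to be the minimizer.

**Corollary 3** (Higher dimensions) *Let $f$ be a density on $\mathbb R^d$ with finite covariance matrix $\Sigma$, such that $f^{-1/d}$ is convex as a function with values in $(0,\infty]$. This includes every log-concave density. If $f$ is a finite mixture of densities with covariance matrices $\Sigma_i$, then for all $y\in\mathbb R^d$,*

$$(y^T\Sigma y)^{1/2}\le\sum_i(y^T\Sigma_iy)^{1/2}.$$

*Proof* Every one-dimensional marginal of such a density is $(-1)$-concave (Borell 1975), and hence $(-3/2)$-concave. Apply Theorem 2 with $q=1$. □

## 6 Concluding remarks

Among regular densities, those whose truncations are never split by the criterion of Chia and Nakano are exactly those with $f^{-3/2}$ convex. Equation (1) can also be read backwards, to choose a criterion from an assumption on shape. If a cluster is to mean a log-concave density, then $q=2/5$ is the most sensitive member of the family which never splits one. Conversely, that criterion splits some truncation of every other regular density. The classification likelihood is more aggressive: it splits some truncation of every regular density which is not concave.

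The characterization concerns a density together with its truncations. A density can be $\mathcal M$-undecomposable while one of its truncations is not, as happens for symmetric unimodal regular densities with $f^{-3/2}$ non-convex and finite variance. We have not characterized that larger class. For $1/2<q<2/3$, we have shown that $s$-concavity is necessary but not sufficient, and the exact condition remains open. All our results concern populations, and the sampling behaviour of the criteria remains to be studied.
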